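# A Short Proof of Bian's Constrained Implicit Function Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of Bian's implicit function theorem for the inclusion $0\in F(x,u)+G(x,u)$ in Banach spaces, with $x$ in a closed convex cone. In the variable $x$, the mapping $F$ has a closed graph and a γ-G inverse derivative which points into the cone and has bound $M$, the mapping $G$ has closed values and Lipschitz constant $k$, and $\gamma+kM<1$. The proof consists of one recursion and one first-order estimate, and it retains the original radius of existence. If $F+G$ is Lipschitz in $u$, it gives the pseudo-Lipschitz property with the original constant, as an estimate of distances; an example shows that the corresponding inclusion can fail for this exact constant. Bian's theorem for a closed constraint set and a Lipschitz $F$ follows from the same argument.

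**Key Words.** Implicit function theorems, γ-G inverse derivatives, set-valued mappings, error bounds.

## 1. Introduction

The subject of this note is the main result of Bian (Ref. 1, Theorem 3.1), which solves

$$0\in F(x,u)+G(x,u),\qquad x\in K,$$

when $K$ is a closed convex cone, $F$ has a suitable γ-G inverse derivative, and $G$ has a small Lipschitz constant. The derivative is due to Bian and Webb (Ref. 2) and extends a notion of Welsh (Ref. 3).

The proof in Ref. 1 applies Ekeland's variational principle (Ref. 4) twice to the function $d(0,F(x,u)+G(x,u))$. It requires a metric adapted to each of two cases for $F$, a semicontinuity result, and a chain of estimates for Hausdorff distances. The shortest route that we know through the general theory of metric regularity has two stages. First, a derivative criterion shows that $F$ is open at a linear rate; for such criteria, see Frankowska (Ref. 5), Cibulka and Fabian (Ref. 6), and the short proof of Ivanov and Zlateva (Ref. 7). Second, openness is transferred to $F+G$ by a theorem of Ursescu (Ref. 8), whose proof was simplified by Durea and Strugariu (Ref. 9, Theorems 3.1 and 3.3). Each stage has its own variational argument.

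In this note, we omit the first stage altogether. The openness of $F$ is never needed, because the error of the derivative and the variation of $G$ can be absorbed in a single inequality. Moreover, the function to be decreased is continuous and no strict minimizer is required, so a one-line recursion takes the place of Ekeland's principle. There is no division into cases, and no theorem is quoted. The resulting error bound is proved in Section 2. Section 3 reads off Theorems 3.1 and 3.2 of Ref. 1 from it. Three details of the printed Theorem 3.1 are false if taken literally; Remarks 3.1–3.3 give the counterexamples and the readings adopted here.

The ingredients have precedents. The closest is Ref. 9, which already uses the triples $(x,p,q)$, with $p\in F(x)$ and $q\in G(x)$, under a weighted maximum norm, for an $F$ assumed to be open. Decreasing a residual along a graph is the idea behind Ioffe's regularity criteria (Ref. 10), and allowing a relative error in the linearized equation is classical (Ref. 11). The recursion is a pared-down form of the usual proof of Ekeland's principle; related iterations are used for surjectivity theorems by Ivanov and Zlateva (see Ref. 12). Our contribution is the reduction of the whole proof to one such argument.

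## 2. γ-G Inverse Derivatives and an Error Bound

Throughout, $X$ and $Y$ are Banach spaces. We write $B_Y$ and $\overline B_Y$ for the open and closed unit balls of $Y$, $B_X(x,\delta)$ for an open ball, and $d(x,A)$ for the distance from a point to a set. Set-valued mappings have nonempty values.

A mapping $F:A\to2^Y$, with $A\subset X$, is Lipschitz with constant $k$ if

$$F(x)\subset F(x')+k\|x-x'\|\overline B_Y,\quad\text{for all }x,x'\in A.$$

It is ε-δ-usc if, for each $x\in A$ and $\varepsilon>0$, we have $F(x')\subset F(x)+\varepsilon B_Y$ for all $x'\in A$ near $x$. If $A$ and the values of $F$ are closed, then either property makes the graph of $F$ closed. Indeed, $p_n\in F(x_n)$ and $(x_n,p_n)\to(x,p)$ give $d(p_n,F(x))\to0$, so $p\in F(x)$.

**Definition 2.1.** See Ref. 1. Let $\gamma\ge0$. A mapping $\Gamma(x):Y\to X$ is a γ-G inverse derivative of $F:A\to2^Y$ at $x\in A$ if, for each $y\in Y$,

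$$F(x)+hy+o(h)\subset F(x+h\Gamma(x)y)+h\gamma\|y\|\overline B_Y \tag{1}$$

for all small $h>0$ such that $x+h\Gamma(x)y\in A$. The vector $o(h)$ may depend on $x$ and $y$, and $\|o(h)\|/h\to0$ as $h\to0$.

We shall use (1) only to produce the points in (2) below.

**Proposition 2.1.** Let $K\subset X$ be closed and let $D=K\cap B_X(x_0,\delta)$. Let $F:K\to2^Y$ have a closed graph, and let $G:D\to2^Y$ have closed values and be Lipschitz with constant $k\ge0$. Let $M>0$ and $\gamma\ge0$ satisfy $\gamma+kM<1$. Suppose that, for all $x\in D$, $p\in F(x)$, and $y\in B_Y$, there are points $x_h\in K$ and $p_h\in F(x_h)$, indexed by a sequence of numbers $h\downarrow0$, such that

$$\|x_h-x\|\le Mh,\qquad \|p_h-p-hy\|\le\gamma h+o(h). \tag{2}$$

Put

$$L=\frac{M}{1-\gamma-kM},\qquad \rho(x)=d(0,F(x)+G(x)),\qquad Z=\{x\in D:0\in F(x)+G(x)\}.$$

Then,

$$d(\bar x,Z)\le L\rho(\bar x),\quad\text{for all }\bar x\in D\text{ with }L\rho(\bar x)<\delta-\|\bar x-x_0\|. \tag{3}$$

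**Proof.** Let $L\rho(\bar x)<R<\delta-\|\bar x-x_0\|$. It suffices to find $x\in Z$ with $\|x-\bar x\|<R$. Give $X\times Y\times Y$ the complete norm

$$|(x,p,q)|=\max\{\|x\|/M,\ \|p\|/2,\ \|q\|\},$$

and consider the continuous function $V(x,p,q)=\|p+q\|$ on the closed set

$$S=\{(x,p,q):x\in K,\ \|x-\bar x\|\le R,\ p\in F(x),\ q\in G(x)\}.$$

Since $L\rho(\bar x)<R$, there are $s_1=(\bar x,\bar p,\bar q)\in S$ and $\sigma\in(0,1-\gamma-kM)$ with $MV(s_1)<\sigma R$. Given $s_n$, choose $s_{n+1}\in S$ such that

$$V(s_{n+1})+\sigma|s_{n+1}-s_n|\le\min\Big\{V(s_n),\ \frac1n+\inf_{t\in S}\big[V(t)+\sigma|t-s_n|\big]\Big\}. \tag{4}$$

This is possible: take $s_n$ itself if the first entry is the minimum, and use the definition of the infimum otherwise.

Summing the bounds given by the first entry, we get $\sigma\sum_n|s_{n+1}-s_n|\le V(s_1)$. Hence, $s_n$ converges to some $s=(x,p,q)\in S$, and

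$$\|x-\bar x\|\le MV(s_1)/\sigma<R.$$

Letting $n\to\infty$ in the bound given by the second entry, we get

$$V(s)\le V(t)+\sigma|t-s|,\quad\text{for all }t\in S. \tag{5}$$

Suppose that $p+q\ne0$. Let $y$ be a negative multiple of $p+q$ with

$$\sigma+\gamma+kM<\|y\|<1,$$

and take $x_h,p_h$ as in (2). For small $h$, we have $\|x_h-\bar x\|<R$ and $\|p_h-p\|\le2h$, and there is $q_h\in G(x_h)$ with $\|q_h-q\|\le kMh\le h$. Thus, $t_h=(x_h,p_h,q_h)$ belongs to $S$ and $|t_h-s|\le h$. But, for small $h$,

$$\begin{aligned}
V(t_h)&\le\|p+q+hy\|+(\gamma+kM)h+o(h)\\
&=V(s)-(\|y\|-\gamma-kM)h+o(h)<V(s)-\sigma h,
\end{aligned}$$

contrary to (5). So $p+q=0$, and $x\in Z$. □

## 3. Implicit Function Theorems

We now let the mappings depend on a parameter. For given $r,\delta>0$, write

$$D=K\cap B_X(x_0,\delta),\qquad \rho(x,u)=d(0,F(x,u)+G(x,u)),$$

$$W(u)=\{x\in K:0\in F(x,u)+G(x,u)\}.$$

Limits as $u\to u_0$ are taken over $u\ne u_0$. The standing assumptions are the following.

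(H1) $X,Y$ are Banach spaces, $(U,d_U)$ is a metric space, $u_0\in U$, and $x_0\in K\subset\Omega\subset X$.

(H2) $F,G:\overline\Omega\times U\to2^Y$ have closed values, and $\rho(x_0,u)\to0$ as $u\to u_0$.

(H3) $G(\cdot,u)$ is Lipschitz on $D$ with constant $k\ge0$, for every $u\in B_U(u_0,r)$.

Ref. 1 assumes also that the values are bounded and that $G(\cdot,u)$ is ε-δ-usc; we do not need to assume this. We begin with the cone constraint.

**Theorem 3.1.** Let $\Omega=K$ be a closed convex cone and let (H1)–(H3) hold. Let $M>0$ and $\gamma\ge0$ satisfy $\gamma+kM<1$. Suppose that, for every $u\in B_U(u_0,r)$:

(F1) $F(\cdot,u)$ has a closed graph. In particular, it may be a closed single-valued mapping or an ε-δ-usc set-valued mapping.

(F2) $F(\cdot,u)$ has a γ-G inverse derivative $\Gamma_u(x)$ at every $x\in D$, with

$$\Gamma_u(x)y\in K\quad\text{and}\quad\|\Gamma_u(x)y\|\le M\|y\|,\quad\text{for all }y\in B_Y.$$

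Then, the following assertions hold with $L=M/(1-\gamma-kM)$.

(a) For all $u\in B_U(u_0,r)$ with $L\rho(x_0,u)<\delta$, one can choose $x_u\in W(u)\cap D$ in such a way that $x_u\to x_0$ as $u\to u_0$. These parameters include the ball $B_U(u_0,\eta)$ of Ref. 1, where

$$\eta=\sup\Big\{r'\in(0,r]:\sup_{u\in B_U(u_0,r')}\rho(x_0,u)<\delta/L\Big\}.$$

(b) Suppose also that, for some $r_1>0$ and every $x\in D$, the mapping $F(x,\cdot)+G(x,\cdot)$ is Lipschitz on $B_U(u_0,r_1)$ with constant $l$. Then, $W$ is pseudo-Lipschitz with constant $lL$, in the sense that

$$d(\bar x,W(u_2))\le lL\,d_U(u_1,u_2) \tag{6}$$

for all $u_1,u_2$ in a neighborhood of $u_0$ and all $\bar x\in W(u_1)\cap B_X(x_0,\delta/2)$. Consequently, for the same $u_1,u_2$ and every $l'>lL$,

$$W(u_1)\cap B_X(x_0,\delta/2)\subset W(u_2)+l'd_U(u_1,u_2)\overline B_X. \tag{7}$$

**Proof.** Let $u\in B_U(u_0,r)$, $x\in D$, $p\in F(x,u)$, and $y\in B_Y$. The point $x_h=x+h\Gamma_u(x)y$ lies in the convex cone $K$, and (1) supplies $p_h\in F(x_h,u)$ such that (2) holds. Proposition 2.1 therefore gives

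$$d(\bar x,W(u)\cap D)\le L\rho(\bar x,u),\quad\text{if }\bar x\in D\text{ and }L\rho(\bar x,u)<\delta-\|\bar x-x_0\|. \tag{8}$$

(a) Take $\bar x=x_0$ in (8). For each $u$ in question, we can choose $x_u\in W(u)\cap D$ so that, when $u\ne u_0$,

$$\|x_u-x_0\|\le L\rho(x_0,u)+d_U(u,u_0).$$

By (H2), the right-hand side tends to $0$ as $u\to u_0$.

(b) Choose $0<r_2\le\min\{r,r_1\}$ with $4lLr_2<\delta$. If $u_1,u_2\in B_U(u_0,r_2)$ and $\bar x\in W(u_1)\cap B_X(x_0,\delta/2)$, then

$$L\rho(\bar x,u_2)\le lL\,d_U(u_1,u_2)<\delta/2<\delta-\|\bar x-x_0\|.$$

So, (8) gives (6), and (7) follows. □

For an arbitrary closed constraint, only the verification of (2) changes. This yields Theorem 3.2 of Ref. 1, without its assumption that $F(x,u)+G(x,u)$ has an element of least norm. Let

$$T_K(x)=\{v\in X:\liminf_{h\downarrow0}h^{-1}d(x+hv,K)=0\}.$$

**Theorem 3.2.** Let $K$ be closed, let $\Omega$ be a neighborhood of $K$, and let (H1)–(H3) hold. Let $M>0$ and $\gamma,\mu,k_1\ge0$ satisfy

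$$c:=1-\gamma-kM-\mu(k_1+k)M>0.$$

Suppose that, for every $u\in B_U(u_0,r)$:

(F3) $F(\cdot,u)$ is ε-δ-usc, and it is Lipschitz on $\Omega\cap B_X(x_0,\delta)$ with constant $k_1$.

(F4) $F(\cdot,u)$ has a γ-G inverse derivative $\Gamma_u(x)$ at every $x\in D$, with $\|\Gamma_u(x)y\|\le M\|y\|$ for all $y\in B_Y$ and

$$\Gamma_u(x)B_Y\subset T_K(x)+\mu\Gamma_u(x)B_Y.$$

Then, assertions (a) and (b) of Theorem 3.1 hold with $L=(1+\mu)M/c$.

**Proof.** Put $M'=(1+\mu)M$ and $\gamma'=\gamma+\mu k_1M$, so that $1-\gamma'-kM'=c$. Let $u\in B_U(u_0,r)$, $x\in D$, $p\in F(x,u)$, $y\in B_Y$, and $z=\Gamma_u(x)y$. By (F4), there is $v\in T_K(x)$ with $\|z-v\|\le\mu M$. Since $\|z\|<M$, we have $\|v\|<M'$. Hence, along a sequence $h\downarrow0$, there are points

$$x_h=x+hv+o(h)\in K,\quad\text{with }\|x_h-x\|\le M'h.$$

For small $h$, both $x_h$ and $x+hz$ lie in $\Omega\cap B_X(x_0,\delta)$. By (1), some point of $F(x+hz,u)$ is within $\gamma h+o(h)$ of $p+hy$. By (F3), some $p_h\in F(x_h,u)$ is within $\mu k_1Mh+o(h)$ of that point. Thus, (2) holds with $M'$ and $\gamma'$. Proposition 2.1, applied to the restriction of $F(\cdot,u)$ to $K$, gives (8) with $L=M'/c$. Assertions (a) and (b) follow from (8) as before. □

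We end with the three places where the wording of Theorem 3.1 in Ref. 1 cannot be taken literally. In each example, $U=\mathbb R$, $x_0=0$, $u_0=0$, $\gamma=k=0$, and $M=L=1$. The unit vectors of $\ell^1$ are denoted by $e_n$.

**Remark 3.1.** The Lipschitz condition in (b) must concern $F+G$. It is printed for $F$ alone in the statement in Ref. 1, although the proof there uses the sum. Take

$$X=Y=K=\mathbb R,\qquad F(x,u)=x,\qquad G(x,u)=-|u|^{1/2}.$$

Then, $F$ does not depend on $u$, but $W(u)=\{|u|^{1/2}\}$ is not pseudo-Lipschitz around $(0,0)$.

**Remark 3.2.** The estimate (6) is a standard form of the pseudo-Lipschitz property (see Ref. 13, Definition 2.1). Ref. 1 goes on to assert the inclusion (7) for $l'=lL$, and this can fail. Take $X=K=\ell^1$, $Y=\mathbb R$, $G=0$, and

$$F(x,u)=\sum_n\xi_n-\|x\|_\infty^2-u,\quad\text{for }x=(\xi_n).$$

If $x\ne0$, choose $n$ with $|\xi_n|<\|x\|_\infty$; if $x=0$, let $n=1$. In both cases,

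$$F(x+hye_n,u)=F(x,u)+hy+o(h).$$

So, all the hypotheses hold, with $\Gamma_u(x)y=ye_n$ and $l=1$. We have $0\in W(0)$. However, for $u>0$, every $x\in W(u)$ is nonzero, and therefore

$$\|x\|_1\ge\sum_n\xi_n=u+\|x\|_\infty^2>u.$$

Hence, $0\notin W(u)+u\overline B_X$. The range $l'>lL$ in (7) is thus the best possible.

**Remark 3.3.** The hypotheses do not imply that $x_0\in W(u_0)$, even if $\rho(x_0,u_0)=0$. Take $X=\mathbb R$, $K=[0,\infty)$, $Y=\ell^1$, and

$$F(x,u)=(1+x)\overline B_Y,\qquad G(x,u)=\{(1+1/n)e_n:n\ge1\},\qquad\Gamma_u(x)y=\|y\|.$$

All the hypotheses hold and $\rho(0,u)=0$, yet $W(u)=(0,\infty)$ for every $u$. For this reason, the limit in (a) omits $u=u_0$, and (b) does not assert that $(u_0,x_0)$ lies in the graph of $W$. When it does lie there, for instance when $\rho(x_0,u_0)=0$ and $F(x_0,u_0)+G(x_0,u_0)$ is closed, one can take $x_{u_0}=x_0$. The example shows also that a zero of $\rho$ need not solve the inclusion, whereas a zero of the function $V$ in Proposition 2.1 always provides a solution.
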